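# How Biased Is the MuZero Loss? Sharp Error Bounds for Value Learning in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-aware agents often train their value function on states predicted by a model, against targets observed in the environment. The MuZero loss works this way, and it is biased under stochastic transitions even when the model is perfect. Existing results show that a single update can miss its Bellman target. They do not say what training converges to, or how wrong the limit is. We identify the limit and compute its exact worst-case error. For the one-step loss with on-policy data and discount $\gamma\ge 1/\sqrt2$, the mean squared error is at most the variance of the return divided by $4\gamma^2-1$, and a two-dimensional linear system attains this bound. We obtain the exact constant for every number $N$ of model samples. It matches the best guarantee available to any loss on model-predicted values if and only if $N\ge 1/(2(1-\gamma^2))$. Finally, we show that a small mismatch in the replay distribution changes the worst-case bias from the square root of the horizon to linear in the horizon.

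## 1 Introduction

A model-based agent uses its model to look ahead, and a value function to judge the states it finds there. Decision-aware learning couples these two components by scoring the model on the values it predicts (Farahmand et al., 2017; Farahmand, 2018; Grimm et al., 2021). MuZero (Schrittwieser et al., 2020) also uses this score to train the value function. The value of a predicted state is regressed onto a bootstrapped return from the real trajectory.

Under stochastic transitions, the predicted state and the real state are different draws. Voelcker et al. (2023, Proposition 2) showed that the Bellman target therefore need not minimize the one-step MuZero loss, even with the true model. Voelcker et al. (2025, Proposition 4) extended this to every rollout depth and proposed a variance correction. Both results are qualitative and concern one update. They leave open whether the errors of successive updates cancel or accumulate.

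**Research question:** We study three questions. (a) How far from the true value function does MuZero's value learning end up? (b) How much of this error can more model samples, or a different loss, remove? (c) How does the error depend on the replay distribution?

**Contributions:** We first show that the population updates converge, and that their limit $U$ equals the true value function $V$ exactly when a noise level $\sigma$ vanishes. Our main result, Proposition 2, gives the best constant $C$ in $\|U-V\|^2\le C\sigma^2$ for on-policy data. It covers every discount factor and every number of model samples, for rollouts no deeper than the bootstrap horizon. For the loss analyzed by Voelcker et al. (2023) and $\gamma^2\ge1/2$, it reads

$$
\|U-V\|^2\;\le\;\frac{1}{4\gamma^2-1}\;\mathbb E\,\mathrm{Var}\Big(\sum_{t\ge0}\gamma^t r(x_t)\,\Big|\,x_0\Big),\tag{1}
$$

and equality is attained. For deeper rollouts we find the best constant that holds at all depths. That bound also applies to convex function classes without Bellman completeness.

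In summary, we provide a) sharp bounds on the bias at convergence, b) the exact number of model samples at which the loss becomes worst-case optimal, and c) upper and lower bounds of matching order for off-policy replay.

## 2 Background

**Reinforcement learning:** We fix a policy and work with the resulting Markov reward process. It has a standard Borel state space $\mathcal X$, a kernel $P$ with stationary distribution $\nu$, a reward $r\in L^2(\nu)$ and a discount $\gamma\in(0,1)$. Norms, inner products and adjoints are those of $L^2(\nu)$, where $\|P\|\le1$. The value function is $V=\sum_{t\ge0}\gamma^tP^tr$, and the Bellman operator is $\mathcal Tf=r+\gamma Pf$. For a bootstrap horizon $b\ge1$ we write

$$
\beta=\gamma^b,\qquad \alpha=1-\beta^2,\qquad H=\frac1{1-\beta},
$$

so that $\mathcal T^bf=V+\beta P^b(f-V)$. For a positive semidefinite operator $A$, let $\langle f,g\rangle_A=\langle f,Ag\rangle$ and $\|f\|_A^2=\langle f,f\rangle_A$.

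**Model-based RL:** A root state $x_0$ is drawn from a replay distribution $\mu$ and continued to a real trajectory $x_1,x_2,\dots$. The model produces $N$ rollouts $\hat x^i_0=x_0,\hat x^i_1,\hat x^i_2,\dots$. Given $x_0$, they are independent of each other and of the real trajectory. As in the two results we improve, the model is the true kernel and losses are taken in expectation. All of the error is therefore caused by the loss.

### 2.1 Decision-aware losses for value learning

**MuZero:** Let $w_0,\dots,w_n\ge0$ be weights that sum to one. For a candidate $f$ and a frozen target function $g$, the loss is

$$
\mathcal L(f;g)=\sum_{j=0}^n w_j\,\mathbb E\Big[\Big(\frac1N\sum_{i=1}^N f(\hat x^i_j)-G_j\Big)^2\Big],\qquad
G_j=\sum_{l=0}^{b-1}\gamma^l r(x_{j+l})+\beta g(x_{j+b}).\tag{2}
$$

Value learning iterates $f_{m+1}=\arg\min_f\mathcal L(f;f_m)$. The minimum is over $L^2(\nu)$ unless stated otherwise.

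Voelcker et al. (2023) use $N=b=1$ and uniform weights on $\{1,\dots,n\}$. Their bias result concerns $N=n=b=1$ with $w_1=1$, which we call the *one-step loss*. General $b$ and $N$ appear in Voelcker et al. (2025). The term $j=0$ is the model-free TD loss.

**Noise level:** Define

$$
K=\sum_{j=0}^n w_j(P^*)^jP^j,\qquad D=I-K,\qquad M=K+\tfrac1N D .
$$

Then $0\preceq K\preceq I$ and $\frac1NI\preceq M\preceq I$. For $x_0\sim\nu$,

$$
\|f\|_K^2=\sum_j w_j\|P^jf\|^2,\qquad \|f\|_D^2=\sum_j w_j\,\mathbb E\,\mathrm{Var}\big(f(x_j)\mid x_0\big).
$$

We measure the noise of the environment by $\sigma=\|V\|_D$. It is zero for deterministic dynamics.

## 3 Analysis of the MuZero bias in stochastic environments

Throughout this section the data are on-policy, so $\mu=\nu$. Proposition 1 identifies the limit of value learning. Propositions 2 and 3 bound its error, and Proposition 4 shows what no loss of this type can achieve. All proofs are in Appendix A.

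### 3.1 The limit of value learning

**Proposition 1.** *The unique minimizer of $\mathcal L(\cdot\,;g)$ is $M^{-1}K\mathcal T^bg$. It equals $\mathcal T^bg$ if and only if $\|\mathcal T^bg\|_D=0$. From any starting point, the iterates converge at rate $\beta$ to the same limit $U$. The error $e=U-V$ is the unique solution of*

$$
K(e-\beta P^be)=-\tfrac1N D(V+e).\tag{3}
$$

*If $\sigma=0$, then $e=0$. Otherwise $\|e\|\ge\sigma^2\big/\big(N(1+\beta)\sqrt{\mathrm{Var}_\nu V}\big)>0$.*

This gives the exact hypothesis under which an update is biased. Proposition 2 of Voelcker et al. (2023) asks only for a non-constant $g$, which is not quite sufficient. If the states are i.i.d. and $r=0$, then $\mathcal Tg$ is constant and does minimize the loss.

### 3.2 The exact worst-case bias

For $N=1$, summing the errors of successive updates gives $\|e\|\le H\sigma$. The correct order is $\sqrt H\,\sigma$, and the constant has a closed form.

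**Proposition 2.** *Let $n\le b$. In every environment,*

$$
\|e\|^2\le C_N\,\sigma^2,\qquad
C_N=\begin{cases}\dfrac{\beta^2}{\alpha\,(4N-1-4N^2\alpha)}&\text{if }2N\alpha<1,\\[2ex] 1&\text{if }2N\alpha\ge1,\end{cases}\tag{4}
$$

*and*

$$
\|e\|_K^2\le\frac{\sigma^2}{(4N-1)\,\alpha}.\tag{5}
$$

*Suppose that $w_0=0$. For every $\gamma,b,N$ and $w$, some environment with $\sigma>0$ attains equality in (4). Equality in (5) is attained whenever $\beta^2\ge N/(2N-1)^2$. For $N=1$, the constant in (5) is asymptotically exact as $\beta\to1$.*

The condition $n\le b$ covers the one-step loss. It also covers the values $n=5$, $b=10$ used by MuZero on Atari.

To interpret the bounds, let $n=b=1$ and $w_1=1$. The return satisfies

$$
\sum_{t\ge0}\gamma^tr(x_t)-V(x_0)=\sum_{t\ge1}\gamma^t\big(V(x_t)-PV(x_{t-1})\big).
$$

The summands on the right are martingale differences. The expected conditional variance of the return is therefore $\Sigma^2=\gamma^2\sigma^2/(1-\gamma^2)$ (compare Sobel, 1982). With $N=1$, (4) becomes (1).

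Inequality (5) controls the one-step lookahead value that a planner would use:

$$
\|\mathcal TU-V\|^2\le\frac{\Sigma^2}{4N-1}.
$$

In the worst case at long horizons, unlimited data and a perfect model are thus worth $4N-1$ Monte Carlo returns per state. For the standard loss, they are worth three.

### 3.3 Deep rollouts and restricted function classes

The next result allows any depth. It also replaces Bellman completeness by the assumption that the class contains $V$.

**Proposition 3.** *Let $n,b,N,w$ be arbitrary, and minimize (2) over a closed convex set $\mathcal V\subseteq L^2(\nu)$ containing $V$. The iterates converge. With $\rho=N/H$, the error $e$ of their limit satisfies*

$$
\|e\|_K^2\le\frac{\sigma^2}{4\rho},\qquad
\|e\|^2\le\begin{cases}\dfrac{\sigma^2}{4\rho(1-\rho)}&\text{if }\rho<1/2,\\[2ex]\sigma^2&\text{if }\rho\ge1/2.\end{cases}\tag{6}
$$

*For $\mathcal V=L^2(\nu)$, the following lower bounds hold, with suprema over environments with $\sigma>0$.*

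1. *For fixed $\gamma,b,N$ and uniform weights on $\{1,\dots,n\}$, $\sup\|e\|^2/\sigma^2$ tends to the constant in the second bound of (6) as $n\to\infty$.*
2. *For $N=1$ and fixed $b,w$ with $\kappa=\sum_jw_j\lceil j/b\rceil>0$,*
$$\liminf_{\gamma\to1}\ \sup\frac{\|e\|^2}{H\sigma^2}\ge\frac{\kappa}{4\kappa+2}.$$

The upper bound that corresponds to item 2 is $1/4$. So for $N=1$ and any weights, the long-horizon constant is determined up to a factor $1+1/(2\kappa)$. Item 2 allows $w_0>0$. Hence adding a model-free TD term of fixed weight does not remove the $\sqrt H$ growth.

### 3.4 How much of the bias can be removed

A *rollout loss* is any loss of the form

$$
f\mapsto\mathbb E\,\ell\Big(\big(f(\hat x^i_j)\big)_{i\le N,\,1\le j\le n},\ (x_t)_{t\ge0}\Big).
$$

The function $\ell$ may depend arbitrarily on the target function and on the environment. The only restriction is that it sees the candidate and the model rollouts solely through the predicted values. Loss (2) with $w_0=0$ is an example, and so is its variance-corrected version.

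**Proposition 4.** *Let $w_0=0$. There is a two-state environment with $\sigma=1$ in which every rollout loss that has a minimizer has one with $\|f-V\|\ge\sigma$. Thus no rollout loss guarantees a constant below $1$ in (4). For $n\le b$, loss (2) achieves the constant $1$ if and only if*

$$N\ge\frac1{2(1-\gamma^{2b})}.$$

For $\gamma=0.99$ and $b=1$, we have $C_1\approx16.9$, and the threshold is $N=26$.

The same guarantee can be reached with two model samples. For any real $N\ge1$, replace the square in (2) by

$$
\big(f(\hat x^1_j)-G_j\big)\big(f(\hat x^2_j)-G_j\big)+\frac1{2N}\big(f(\hat x^1_j)-f(\hat x^2_j)\big)^2.\tag{7}
$$

For integer $N$ the expectation is unchanged, and our proofs hold for all real $N\ge1$. The case $N=\infty$ corresponds to the full variance correction of Voelcker et al. (2025). It determines $f$ only up to $\ker K$, in line with their observation that per-state values are not recovered. A partial correction, with finite $N\ge1/(2\alpha)$, has a unique minimizer and the optimal worst-case constant.

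## 4 Evaluating the effect of the replay distribution

Replay buffers are rarely stationary for the current policy. In this section $\mathcal X$ is finite, $\mu$ and $\nu$ have full support, and $N=1$. We measure the mismatch by

$$
\eta=\max_x\log\frac{\mu(x)}{\nu(x)}-\min_x\log\frac{\mu(x)}{\nu(x)}.
$$

Let $\Delta$ be the largest difference $V(y)-V(y')$ between two states in the support of one $P^j(x,\cdot)$ with $w_j>0$.

**Does the square-root dependence on the horizon survive off-policy data?** It does only while $\eta$ is at most of order $1/\sqrt H$.

**Proposition 5.** *For all $n,b,w$, the iterates converge. The error of their limit satisfies*

$$
\|e\|\le\Delta\sqrt H+\frac{\eta\Delta H}4,\qquad
|e(x)|\le\Delta\sqrt{\frac H2\log\frac1{\nu(x)}}+\frac{\eta\Delta H}4\quad\text{for all }x.\tag{8}
$$

*Both terms of the first bound are necessary. For the one-step loss, every $\gamma\in(0,1)$ and every $\eta\in[0,1]$, there are*

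1. *an environment with $\mu=\nu$, $\Delta\le2$ and $\|e\|\ge\sqrt H/11$;*
2. *an environment with mismatch $\eta$, $|r|\le1$, $\Delta\le3$ and $\|e\|\ge\eta H/60$.*

The tabular TD fixed point is $V$ for every $\mu$ with full support. With the MuZero loss, any fixed mismatch can produce an error proportional to the whole range of possible returns.

The reason is that a MuZero update moves one step backward under $\mu$ and then one step forward. On-policy, the backward steps form a martingale in reversed time, so their effects largely cancel. Off-policy, they can acquire a drift. In the second example, the environment is a symmetric random walk, while MuZero learns the values of a biased one.

## 5 Related work

**VAML and MuZero:** The closest results are those of Voelcker et al. (2023, 2025). The bias itself, the bias–variance decomposition of the loss and the idea of correcting the variance are theirs. We know of no earlier bound on the error at convergence. Jiang (2024) gives counterexamples for learning a *model* by multi-step reward prediction. Rezende et al. (2020) study the confounding that arises when a rollout is conditioned on logged actions. These effects are separate from the one measured here.

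**Double sampling:** Products of independent samples as in (7) go back to Baird (1995). Hartford et al. (2017) use them in instrumental variable regression, where a single-sample loss has an analogous bias (Puli and Ranganath, 2020).

**Error of TD fixed points:** The proof of Proposition 3 follows the stationary-norm arguments of Tsitsiklis and Van Roy (1997) and their Dirichlet-form versions (Ollivier, 2018; Liu and Olshevsky, 2021). Amortila et al. (2023) find optimal approximation factors for misspecified function classes. In our setting the class contains $V$. Thodoroff et al. (2018) deliberately insert the reversed chain into the Bellman operator as a regularizer.

**Time reversal:** The operator $P^*P$ is a multiplicative reversibilization in the sense of Fill (1991). The upper bound in Proposition 5 adapts the forward–backward martingale method of Lyons and Zheng (1988), which Peyre (2008) used for discrete chains. The drift example is inspired by Parrondo's paradox (Harmer and Abbott, 1999).

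## 6 Conclusions

We determined the worst-case size of the MuZero value bias. On-policy, it grows as the square root of the horizon. Averaging a horizon's worth of model samples removes this growth, and so does a partial variance correction with two samples. With a single sample, off-policy replay adds a term that is linear in the horizon.

Like the results they strengthen, ours concern a fixed policy, the true model and the population loss. The exact constant remains open for a fixed depth $n>b$ and for $w_0>0$. Off-policy learning with $N>1$ and joint training of the model are also not covered.

## A Proofs and mathematical details

We begin with two lemmas. The first contains the algebra behind Proposition 2. The second turns any matrix of norm at most one into an environment. Standard inequalities are stated in Appendix A.2.

**Lemma 1 (Quadratic bound).** *Let $c\in(0,1]$, $t=N(1-c)$ and $B=4N(1-t)-1$. For $h\in L^2(\nu)$ and $e=-V-NKh$, put*

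$$F_c=2\langle e,h\rangle_D-\|Dh\|^2-c\|e\|_D^2 .$$

*Then $F_c\le(c/B)\sigma^2$ if $t<1/2$, and $F_c\le(1-c)\sigma^2$ if $t\ge1/2$.*

**Proof:** Define the polynomials

$$A(k)=1+cNk,\qquad Q(k)=1+(2N-1)k+cN^2k^2 .$$

The operators $K$ and $D$ commute, and $\|Dh\|^2=\langle h,(I-K)h\rangle_D$. Substituting $e$ therefore gives

$$F_c=-c\sigma^2-2\langle V,A(K)h\rangle_D-\langle h,Q(K)h\rangle_D .$$

Suppose that $A^2\le\Lambda Q$ on $[0,1]$ for some $\Lambda>0$. Then $(1-k)(\Lambda Q(k)-A(k)^2)\ge0$ on the spectrum of $K$. With $z=\|A(K)h\|_D$, the spectral theorem gives $\langle h,Q(K)h\rangle_D\ge z^2/\Lambda$. By Cauchy–Schwarz,

$$F_c\le-c\sigma^2+2\sigma z-z^2/\Lambda\le(\Lambda-c)\sigma^2 .$$

It remains to choose $\Lambda$. If $t<1/2$, then $B>0$, and comparing coefficients shows that

$$c(B+1)\,Q(k)-B\,A(k)^2=(cNk-1+2t)^2 .$$

So $\Lambda=c+c/B$ is admissible. If $t\ge1/2$, then

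$$Q(k)-A(k)^2=(2t-1)k+cNt\,k^2\ge0\quad\text{on }[0,1],$$

so $\Lambda=1$ is admissible. $\square$

**Lemma 2 (Realization).** *Let $S\in\mathbb R^{d\times d}$ with $\|S\|\le1$, let $v\in\mathbb R^d$, and put*

$$K_S=\sum_jw_j\,(S^{\lceil j/b\rceil})^\top S^{\lceil j/b\rceil}.$$

*Suppose that $\epsilon\in\mathbb R^d$ solves*

$$K_S(\epsilon-\beta S\epsilon)=-\tfrac1N(I-K_S)(v+\epsilon).\tag{9}$$

*Then there is an environment in which (3) has a solution $e$ with*

$$\|e\|^2=|\epsilon|^2,\qquad\|e\|_K^2=\epsilon^\top K_S\epsilon,\qquad\sigma^2=v^\top(I-K_S)v .$$

**Proof:** Let $\mathcal X=\mathbb Z_b\times\mathbb R^d$. From $(i,z)$ the chain moves to $(i+1,z')$. If $i+1\not\equiv0$, then $z'=z$. Otherwise

$$z'=S^\top z+(I-S^\top S)^{1/2}\zeta$$

with a fresh standard Gaussian $\zeta$. The product of the uniform law and $\mathcal N(0,I)$ is stationary. Across a noisy step, $\mathbb E[z'\mid z]=S^\top z$ and $\mathbb E[z\mid z']=Sz'$.

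Put $f_{i,u}(i',z)=\sqrt b\,\mathbf 1\{i'=i\}\,u^\top z$. For $i\not\equiv0$, we have $Pf_{i,u}=f_{i-1,u}$ and $P^*f_{i-1,u}=f_{i,u}$. At the noisy step, $Pf_{0,u}=f_{-1,Su}$ and $P^*f_{-1,u}=f_{0,S^\top u}$. Hence

$$P^bf_{0,u}=f_{0,Su},\qquad Kf_{0,u}=f_{0,K_Su}.$$

The map $u\mapsto f_{0,u}$ is a linear isometry. Take $r=(I-\gamma P)f_{0,v}$, so that $V=f_{0,v}$. By (9), $e=f_{0,\epsilon}$ solves (3), and the three identities follow. $\square$

### A.1 Main propositions

**Proof of Proposition 1:** Given $x_0$, the model average in (2) has mean $P^jf(x_0)$ and variance $\frac1N\mathrm{Var}(f(x_j)\mid x_0)$. The target $G_j$ is conditionally independent of it and has mean $P^j\mathcal T^bg(x_0)$. Therefore

$$\mathcal L(f;g)=\|f-\mathcal T^bg\|_K^2+\tfrac1N\|f\|_D^2+\text{a term independent of }f.\tag{10}$$

The same conditioning gives (10) for the loss (7).

This quadratic has gradient $2(Mf-K\mathcal T^bg)$, and $M\succeq I/N$. Its unique minimizer is $M^{-1}K\mathcal T^bg$. This equals $\mathcal T^bg$ exactly when $D\mathcal T^bg=0$, which is equivalent to $\|\mathcal T^bg\|_D=0$ because $D\succeq0$.

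Since $0\le k/(k+(1-k)/N)\le1$ on $[0,1]$, we have $\|M^{-1}K\|\le1$. The update is thus a $\beta$-contraction. Its fixed point equation $MU=K\mathcal T^bU$ is equivalent to (3), because $U-\mathcal T^bU=e-\beta P^be$.

If $\sigma=0$, then $DV=0$, and $e=0$ solves (3). In general, (3) gives $DV=N(\beta KP^be-Me)$, so $\|DV\|\le N(1+\beta)\|e\|$. Since $D$ annihilates constants,

$$\sigma^2=\langle V-\mathbb E_\nu V,DV\rangle\le N(1+\beta)\|e\|\sqrt{\mathrm{Var}_\nu V}.\qquad\square$$

**Proof of Proposition 2:** *Upper bounds.* Put $q=e-\beta P^be$ and $h=q-U/N$. Equation (3) says that $Kq=-DU/N$. Hence

$$Dh=q-Kq-DU/N=q,\qquad Kh=h-Dh=-U/N .$$

In particular $e=-V-NKh$, so Lemma 1 applies.

For $j\le n\le b$ we have $\|P^be\|\le\|P^je\|$, and thus $\|P^be\|\le\|e\|_K$. Consequently

$$\|e-Dh\|^2=\beta^2\|P^be\|^2\le\beta^2\big(\|e\|^2-\|e\|_D^2\big).$$

Expanding the left side gives $\alpha\|e\|^2\le F_{\beta^2}$. Subtracting $\alpha\|e\|_D^2$ from both sides gives $\alpha\|e\|_K^2\le F_1$. Lemma 1 with $c=\beta^2$ and $t=N\alpha$ proves (4). With $c=1$ and $t=0$, it proves (5).

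*A family of examples.* Let $w_0=0$. Since $n\le b$, Lemma 2 has $K_S=S^\top S$. If $2N\alpha\ge1$, take $d=1$, $S=0$, $v=1$ and $\epsilon=-1$. This gives equality in (4).

For the remaining claims, let $k\in(0,1)$ satisfy $\beta^2(2-k)^2\ge k$. Define $a\ge0$ by

$$\alpha a^2=\beta^2k(2-k)^2-k^2 .$$

The vectors $\beta\,(a,\sqrt k\,(2-k))$ and $(a,k)$ then have the same length. Let $R$ be a rotation taking the first to the second, and set

$$S=R\,\mathrm{diag}(1,\sqrt k),\qquad\epsilon=(a,\,2-k),\qquad v=-\epsilon-(0,\,2Nk).$$

Then $K_S=\mathrm{diag}(1,k)$ and $\beta S\epsilon=(a,k)$. Both sides of (9) equal $(0,2k(1-k))$. Lemma 2, together with uniqueness in (3), gives an environment with

$$
\begin{aligned}
\sigma^2&=(1-k)\big(2+(2N-1)k\big)^2,\\
\alpha\|e\|^2&=(\alpha+\beta^2k)(2-k)^2-k^2,\\
\alpha\|e\|_K^2&=k(1-k)(4-k).
\end{aligned}\tag{11}
$$

*Equality in (4).* For $2N\alpha<1$, choose $k=(1-2N\alpha)/(N\beta^2)\in(0,1)$. This is admissible, because $2-k=(2N-1)/(N\beta^2)\ge1/\beta^2$. It satisfies

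$$\alpha+\beta^2k=\frac{1-N\alpha}N,\qquad(1-N\alpha)(2-k)=1+(N-1)k .$$

Substituting into (11),

$$\alpha\|e\|^2=\frac{(2-k)(1+(N-1)k)}N-k^2=\frac{(1-k)(2+(2N-1)k)}N .$$

Therefore

$$\frac{\alpha\|e\|^2}{\sigma^2}=\frac1{N(2+(2N-1)k)}=\frac{\beta^2}{4N-1-4N^2\alpha}.$$

*Equality in (5).* If $\beta^2\ge N/(2N-1)^2$, then $N>1$ and $k=1/N$ is admissible. Now (11) gives $\alpha\|e\|_K^2/\sigma^2=k/(4-k)=1/(4N-1)$. For $N=1$, the choice $k=2-\beta^{-2}$ above gives the ratio $k(4-k)/(2+k)^2$. This tends to $1/3$ as $\beta\to1$. $\square$

**Discussion:** The extremal environments are Gaussian, but finite environments have the same worst-case constants. Let $\Pi_m$ be the conditional expectations onto increasing finite partitions that generate the Borel sets. Then $P_m=\Pi_mP\Pi_m$ defines a finite chain, and we choose its reward so that its value function is $\Pi_mV$.

The operators $P_m$ and $P_m^*$ converge strongly to $P$ and $P^*$. Hence $K_m$ and the uniformly bounded inverses $M_m^{-1}$ converge strongly as well. It follows that $\sigma_m\to\sigma$. Also $e_m\to e$, by termwise convergence in the geometrically dominated series

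$$e=-\tfrac1N\sum_{t\ge0}(\beta M^{-1}KP^b)^tM^{-1}DV .$$

Bounds (4) and (5) also hold for $n=b=1$, $w_1=1$ when the model and the environment share the root action. Write $P_{\mathcal A}f(x,a)=\mathbb E[f(x_1)\mid x,a]$ and take $K=P_{\mathcal A}^*P_{\mathcal A}$, using the stationary state–action distribution. The proof needs only (10), $0\preceq K\preceq I$ and $\|Pe\|\le\|e\|_K$. The last of these is Jensen's inequality. In this case $\sigma^2=\mathbb E\,\mathrm{Var}(V(x_1)\mid x_0,a_0)$, and (5) controls the error of the action values $r+\gamma P_{\mathcal A}U$.

**Proof of Proposition 3:** *Convergence.* By (10), the minimizer $\Phi g$ over $\mathcal V$ exists, is unique, and satisfies

$$\langle M\Phi g-K\mathcal T^bg,\ f-\Phi g\rangle\ge0\qquad\text{for all }f\in\mathcal V.\tag{12}$$

Since $\|P^{j+b}f\|\le\|P^jf\|$ for each $j$, we have $\|P^bf\|_K\le\|f\|_K\le\|f\|_M$. Let $\delta=\Phi g-\Phi g'$. Add (12) for $g$, tested at $\Phi g'$, to (12) for $g'$, tested at $\Phi g$. This gives

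$$\|\delta\|_M^2\le\beta\langle\delta,P^b(g-g')\rangle_K\le\beta\|\delta\|_M\|g-g'\|_M .$$

So $\Phi$ is a contraction in a norm equivalent to $\|\cdot\|$.

*Upper bounds.* Apply (12) at the fixed point with $f=V$, and write $s=\|e\|_D$. Then

$$\|e\|_K^2+\frac{s^2}N\le\beta\langle e,P^be\rangle_K-\frac{\langle e,V\rangle_D}N\le\beta\|e\|_K^2+\frac{\sigma s}N .$$

Thus $0\le\rho\|e\|_K^2\le\sigma s-s^2\le\sigma^2/4$, which is the first bound. Moreover,

$$\|e\|^2=\|e\|_K^2+s^2\le\frac{\sigma s-s^2}\rho+s^2 .$$

For $\rho<1/2$, the maximum of the right side over $s$ is $\sigma^2/(4\rho(1-\rho))$. For $\rho\ge1/2$, the right side is at most $2\sigma s-s^2\le\sigma^2$.

*Lower bounds.* Apply Lemma 2 with $d=1$, $v=1$ and $S=a\in[0,1)$. Write $k(a)=\sum_jw_ja^{2\lceil j/b\rceil}$. Solving (9) gives

$$\frac{\|e\|^2}{\sigma^2}=\frac{1-k(a)}{\big(1-k(a)+Nk(a)(1-\beta a)\big)^2}.\tag{13}$$

For item 1 with $\rho\ge1/2$, take $a=0$. For $\rho<1/2$, choose $a_n$ so that $k(a_n)=k_*:=(1-2\rho)/(1-\rho)$. The function $k$ increases continuously from $0$ to $1$, and $k(a)\to0$ as $n\to\infty$ for each fixed $a<1$. Hence $a_n$ exists and tends to $1$. The ratio (13) tends to

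$$\frac{1-k_*}{(1-k_*+\rho k_*)^2}=\frac1{4\rho(1-\rho)}.$$

For item 2, take $a=1-1/((2\kappa+1)H)$. As $H\to\infty$, the numerator of (13) is asymptotic to $2\kappa/((2\kappa+1)H)$, and the denominator to $4/H^2$. $\square$

**Proof of Proposition 4:** Let the states be i.i.d. uniform on $\{-1,1\}$, and let $r(x)=x$. Then $V(x)=x$ and $\sigma=1$.

The model states with $j\ge1$ are i.i.d. uniform and independent of the real trajectory. So every rollout loss takes the same value at $f$ and at $f^-(x)=f(-x)$. On the other hand,

$$\|f-V\|^2+\|f^--V\|^2=\|f-V\|^2+\|f+V\|^2\ge2 .$$

If $f$ is a minimizer, one of the minimizers $f$ and $f^-$ therefore has error at least $1$.

The last claim follows from the sharpness of (4), since for $2N\alpha<1$,

$$C_N-1=\frac{(1-2N\alpha)^2}{\alpha(4N-1-4N^2\alpha)}>0.\qquad\square$$

**Proof of Proposition 5:** *Path representation.* For each state $y$, define a distribution over depths $j$ and roots $u$ by

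$$B_\mu(j,u\mid y)\ \propto\ w_j\,\mu(u)\,P^j(u,y).$$

The normalizer is positive because $\mu$ dominates a positive multiple of $\nu$. For $N=1$, the loss separates over the values $f(y)$. Its minimizer is $K_\mu\mathcal T^bg$, where

$$K_\mu f(y)=\sum_{j,u}B_\mu(j,u\mid y)\,P^jf(u).$$

The matrix $K_\mu$ is stochastic, so the update is a $\beta$-contraction in the supremum norm. The error of its limit is

$$e=-\sum_{t\ge0}\beta^t(K_\mu P^b)^t(V-K_\mu V).$$

Fix a distribution $\lambda$ on $\mathcal X$. Let $\mathbb Q$ be the law of the Markov chain

$$y_0\sim\lambda,\qquad(j_t,u_t)\sim B_\mu(\cdot\mid y_t),\qquad y_{t+1}\sim P^{j_t+b}(u_t,\cdot).$$

Put $\xi_t=V(y_t)-P^{j_t}V(u_t)$ and $Z_T=\sum_{t<T}\xi_t$. Since $\mathbb E[\xi_t\mid y_t]=(V-K_\mu V)(y_t)$,

$$\mathbb E_\lambda e=-\sum_{t\ge0}\beta^t\,\mathbb E_{\mathbb Q}\xi_t=-\sum_{T\ge1}(1-\beta)\beta^{T-1}\,\mathbb E_{\mathbb Q}Z_T.\tag{14}$$

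*Reversed martingale.* Let $\mathbb Q_0$ be the law of the same chain with $\lambda$ and $\mu$ both replaced by $\nu$. By induction, $(j_t,u_t,y_t)$ has law $w_j\nu(u)P^j(u,y)$ under $\mathbb Q_0$.

Condition on $(j_t,u_t)$ and all later variables. By the Markov property, $y_t$ then has law $P^{j_t}(u_t,\cdot)$. So $\xi_t$ has conditional mean zero and lies in an interval of length $\Delta$. Applying Hoeffding's lemma to $\xi_0,\xi_1,\dots$ in turn gives

$$\mathbb E_{\mathbb Q_0}\exp(\theta Z_T)\le\exp(\theta^2\Delta^2T/8)\qquad\text{for all }\theta\in\mathbb R .$$

*Change of measure.* The distribution $B_\mu(\cdot\mid y)$ is the exponential tilt of $B_\nu(\cdot\mid y)$ by $\phi(u)=\log(\mu(u)/\nu(u))$. Let $\Psi(\theta)=\log\mathbb E_{B_\nu(\cdot\mid y)}\exp(\theta\phi)$. Then $\Psi''(\theta)$ is a variance of $\phi$, so it is at most $\eta^2/4$. Hence

$$\mathrm{KL}\big(B_\mu(\cdot\mid y)\,\|\,B_\nu(\cdot\mid y)\big)=\Psi'(1)-\Psi(1)=\int_0^1\theta\,\Psi''(\theta)\,d\theta\le\frac{\eta^2}8 .$$

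By the chain rule, the relative entropy of $\mathbb Q$ with respect to $\mathbb Q_0$ over the first $T$ rounds is at most $\mathrm{KL}(\lambda\|\nu)+T\eta^2/8$. Apply the entropy inequality to $\pm\theta Z_T$ and optimize over $\theta>0$. This yields

$$|\mathbb E_{\mathbb Q}Z_T|\le\Delta\sqrt{\tfrac T2\big(\mathrm{KL}(\lambda\|\nu)+T\eta^2/8\big)}\le\Delta\sqrt{\tfrac T2\,\mathrm{KL}(\lambda\|\nu)}+\frac{\eta\Delta T}4 .$$

The geometric distribution of $T$ in (14) has mean $H$. By Jensen's inequality,

$$|\mathbb E_\lambda e|\le\Delta\sqrt{\tfrac H2\,\mathrm{KL}(\lambda\|\nu)}+\frac{\eta\Delta H}4 .\tag{15}$$

Taking $\lambda$ to be a point mass gives the second bound in (8).

For the first bound we may assume $\Delta>0$. Put $a=\eta\Delta H/4$, and apply (15) to $\nu$ conditioned on $\{e>a+z\}$ or on $\{-e>a+z\}$, for $z>0$. This shows that each set has $\nu$-measure at most $\exp(-2z^2/(H\Delta^2))$. Therefore

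$$\|(|e|-a)_+\|^2\le\int_0^\infty4z\exp\big(-2z^2/(H\Delta^2)\big)\,dz=H\Delta^2,$$

and the triangle inequality completes the proof of (8).

*First example.* Take the simple random walk on $\mathbb Z_L$ with $L=\lceil2\pi\sqrt H\rceil$. Put $\omega=2\pi/L\in[1/(2\sqrt H),1/\sqrt H]$. Choose the reward so that $V(p)=\cos(\omega p)/\omega$. Then $\Delta\le2$ and $\|V\|=1/(\sqrt2\,\omega)$. Since $P=P^*$ and $PV=\cos(\omega)V$, equation (3) gives

$$e=-\frac{\sin^2\omega}{1-\gamma\cos^3\omega}\,V .$$

We have $\sin\omega\ge5\omega/6$ and $1-\gamma\cos^3\omega\le1/H+3\omega^2/2\le5/(2H)$. Hence $\|e\|\ge5\sqrt H/(36\sqrt2)\ge\sqrt H/11$.

*Second example.* Let $L=\lceil2\pi H\rceil$ and $\omega=2\pi/L\in[1/(2H),1/H]$. A state $(p,s,z)\in\mathbb Z_L\times\{\pm1\}^2$ records a position, the last step and a forecast of the next step. The transitions are

$$P\big((p,s,z),(p+s',s',z')\big)=\tfrac14\big(1+\tfrac12zs'\big),\qquad s',z'\in\{\pm1\}.$$

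This matrix is doubly stochastic, so we take $\nu$ uniform. Set $r=\cos(\omega p)$ and $\mu=(1+\delta z)\nu$ with $\delta=\tanh(\eta/2)$. The mismatch is exactly $\eta$.

Each new forecast is uniform and independent of the past. So if the initial forecast is uniform, the position performs a symmetric random walk, whose value function is $W(p)=\cos(\omega p)/(1-\gamma\cos\omega)$. It follows that

$$V(p,s,z)=W(p)+\frac{\gamma z}4\big(W(p+1)-W(p-1)\big).$$

Since $|W(p+1)-W(p)|\le\omega H\le1$, we get $\Delta\le3$.

Unrolling $U=K_\mu(r+\gamma PU)$ gives $U(y_0)=\mathbb E\sum_t\gamma^tr(\tilde y_t)$, where

$$u_t\sim B_\mu(\cdot\mid y_t),\qquad\tilde y_t\sim P(u_t,\cdot),\qquad y_{t+1}\sim P(\tilde y_t,\cdot).$$

Let $m_t$ be the position of $y_t$ minus its last step. Then $u_t$ is at position $m_t$, and $\tilde y_t$ is at position $m_{t+1}$.

Condition on the history up to $y_t$, and let $s$ be the last step of $y_t$. The forecast of $u_t$ has law proportional to $(1+\delta z)(1+zs/2)$. So the increment $m_{t+1}-m_t\in\{\pm1\}$ has conditional mean $(\delta+s/2)/(2+\delta s)$. The last step of $y_{t+1}$ is generated from the fresh forecast of $\tilde y_t$. It is therefore uniform and independent of $m_0,\dots,m_{t+1}$.

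Now draw $y_0$ from $\nu$ conditioned on $m_0=m$. Its last step and its forecast are independent and uniform. By the preceding paragraph, the increments of $(m_t)$ are i.i.d. with mean

$$\bar s=\frac12\Big(\frac{\delta+1/2}{2+\delta}+\frac{\delta-1/2}{2-\delta}\Big)=\frac{3\delta}{2(4-\delta^2)}.$$

Thus $U$ collects its reward at time $t$ after $t+1$ steps from $m$ of a walk with drift $\bar s$. In the real process started from $y_0$, the reward at time $t$ is collected after $t+1$ symmetric steps from $m$. Put $\psi=\cos\omega+\mathrm i\,\bar s\sin\omega$ and $\psi_0=\cos\omega$. Summing the two geometric series gives

$$\mathbb E_\nu[e\mid m_0=m]=\mathrm{Re}\Big[\exp(\mathrm i\omega m)\,\frac{\psi-\psi_0}{(1-\gamma\psi)(1-\gamma\psi_0)}\Big].$$

Since $\bar s\le1/2$, we have

$$|\psi-\psi_0|\ge\frac{5\bar s}{12H},\qquad1-\gamma\psi_0\le\frac3{2H},\qquad|1-\gamma\psi|\le\frac2H .$$

Under $\nu$, the variable $m_0$ is uniform on $\mathbb Z_L$. Jensen's inequality then gives $\|e\|\ge5\bar sH/(36\sqrt2)$. For $\eta\le1$, concavity of $\tanh$ gives $\delta\ge0.46\,\eta$. Together with $\bar s\ge3\delta/8$, this yields $\|e\|\ge\eta H/60$. $\square$

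### A.2 Standard results

The following facts are used in the proof of Proposition 5. They can be found in Boucheron et al. (2013, Chapters 2 and 4).

**Hoeffding's lemma.** If $\xi$ takes values in an interval of length $\Delta$, then $\mathrm{Var}\,\xi\le\Delta^2/4$. If also $\mathbb E\xi=0$, then $\mathbb E\exp(\theta\xi)\le\exp(\theta^2\Delta^2/8)$ for all real $\theta$.

**Entropy inequality.** For probability measures $\mathbb Q\ll\mathbb Q_0$ and a bounded random variable $Z$,

$$\mathbb E_{\mathbb Q}Z\le\mathrm{KL}(\mathbb Q\|\mathbb Q_0)+\log\mathbb E_{\mathbb Q_0}\exp Z .$$

**Chain rule.** For two laws $\mathbb Q\ll\mathbb Q_0$ of a finite sequence, $\mathrm{KL}(\mathbb Q\|\mathbb Q_0)$ is the sum of the $\mathbb Q$-expected relative entropies between their successive conditional laws.
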